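# A Landscape Analysis of Gaussian Semidefinite Programs with Application to Gradient Flows At and Below the Optimal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\operatorname{tr}(A_0X)$ over positive semidefinite $n\times n$ matrices of unit trace and rank at most $r$, subject to $m$ constraints $\operatorname{tr}(A_iX)=0$. The data are independent matrices from the Gaussian orthogonal ensemble, and $\Lambda\le m\le n^2/\Lambda$, where $\Lambda$ is a fixed power of $\log n$. We prove that, with probability tending to one, the solution of the semidefinite relaxation is the only second order critical point for every $r$ at least equal to its rank. That rank is about $0.93\,m^{3/5}n^{-1/5}$, up to an additive polylogarithmic error, whereas the general theory requires $r$ near $\sqrt{2m}$. Uniqueness persists below the optimal rank: for any given $r\ge m^{3/4}n^{-1/2}(\log n)^{90}$, the global minimum is the only second order critical point with probability tending to one. In both cases the factorized gradient flow finds the global minimum from almost every feasible start.

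**Key Words.** Semidefinite programming, Burer–Monteiro factorization, Gradient flows, Random matrices, Kac–Rice formula.

**AMS Classification.** 90C22, 90C26, 60B20.

## 1. Introduction

A quadratic program with pure quadratic equality constraints is a linear problem over positive semidefinite matrices of rank one. Orsi, Mahony and Moore (1999) embedded it in a nested family of problems, one for each rank $r$, ending in a semidefinite program, and constructed a gradient flow on each member. Raising the rank was meant to remove non-global local minima. They had only generic bounds on the rank of the semidefinite solution (Alizadeh et al., 1997), and they left open whether their low rank flows reach the global optimum. The underlying question is how large $r$ must be for descent to succeed.

The same question governs the method of Burer and Monteiro (2003). With $m$ constraints there is a solution of rank at most about $\sqrt{2m}$ (Barvinok, 1995; Pataki, 1998). Above that rank, for smooth constraints and almost every cost, all second order critical points are optimal (Boumal et al., 2020). The bound cannot be lowered substantially in general, even when the solution has rank one (Waldspurger and Waters, 2020). Exact guarantees at smaller rank have relied on a planted signal or similar structure (Bandeira et al., 2016; Bhojanapalli et al., 2016). Approximate guarantees are known for Max-Cut type constraints (Mei et al., 2017), and the relaxation is known to be exact for some random problems with few constraints (Burer and Ye, 2020; Wang and Kılınç-Karzan, 2020).

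We consider a Gaussian cost, $m$ homogeneous Gaussian constraints and a trace normalization. There is no planted solution. For $m$ between a power of $\log n$ and $n^2$ divided by that power, each of the following holds with probability tending to one.

1. The rank of the semidefinite solution is within $(\log n)^8$ of an explicit number $r_*\approx0.93\,m^{3/5}n^{-1/5}$ (Theorem 6.2).
2. For every $r$ at least equal to that rank, the semidefinite solution is the only second order critical point (Theorem 7.4(i)). No overparametrization is needed, and no smaller rank could represent the solution.
3. For any given $r\ge m^{3/4}n^{-1/2}(\log n)^{90}$, the rank $r$ problem has a single second order critical point, even when its relaxation is inexact (Theorem 7.4(ii)).

For $m=n$, the general theory requires rank of order $n^{1/2}$. Here the semidefinite program is solved at rank of order $n^{2/5}$, and descent finds the rank constrained optimum down to $n^{1/4}$, up to logarithms.

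Amelunxen and Bürgisser (2015) gave exact integral formulas for the rank distribution in a related Gaussian model. The exponent $2/5$ was predicted for diagonal constraints by Hastings (2000) and Aspelmeier and Moore (2004); see also Bhardwaj and Narayanan (2026). The recent preprint arXiv:2612.48601 also concerns ranks of random semidefinite programs. We have not been able to consult its text and claim no priority for the first statement. Our main results are the second and third.

The strategy is to show by the Kac–Rice formula that the expected number of local minima tends to one, as Fyodorov and Le Doussal (2014) did for a quadratic function on the sphere. Our Hessians belong to no classical ensemble. We instead compare the count with the critical points of a nearest point problem, in the spirit of the Steiner formula (Amelunxen et al., 2014). Those critical points are indexed by sets of eigenvalues, and we sum over the wrong sets using a negative moment inequality for eigenvalue differences.

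Section 2 defines the problems and Section 3 describes their geometry. Section 4 contains the comparison and Section 5 the eigenvalue estimates. The rank is found in Section 6, uniqueness is proved in Section 7, and Section 8 treats the flow.

## 2. Problem Formulation

Write $\|\cdot\|$ for the Frobenius norm, and let
$$S_r=\{X=X^T\succeq0\mid \operatorname{tr}X=1,\ \operatorname{rank}X=r\},$$
$$\mathcal M_r=\{X\in S_r\mid\operatorname{tr}(A_iX)=0,\ i=1,\dots,m\}.$$

**Problem 2.1.** Given symmetric $A_0,\dots,A_m\in\mathbb R^{n\times n}$ and an integer $r\ge1$,
$$\text{minimize }\ \Phi(X):=\operatorname{tr}(A_0X)\qquad\text{subject to }\ X\in\mathcal M_1\cup\dots\cup\mathcal M_r .$$

For $r=1$ this is a quadratic program on the sphere. For $r\ge n$ it is the semidefinite relaxation, whose solution we denote by $X_{\rm opt}$.

**Assumption 2.2.**

(i) The matrices $A_0,\dots,A_m$ are independent, with density $g(A)\propto e^{-\|A\|^2/4}$. This is the Gaussian orthogonal ensemble (GOE).

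(ii) $\Lambda\le m\le n^2/\Lambda$, where $\Lambda=(\log n)^{K_0}$ and $K_0$ is a sufficiently large absolute constant.

Part (i) is in force throughout. Part (ii) is not needed in Sections 4–6.

Substituting $X=YY^T$ gives a problem on
$$V_r=\{Y\in\mathbb R^{n\times r}\mid\|Y\|=1,\ \operatorname{tr}(A_iYY^T)=0,\ i=1,\dots,m\}.$$

**Definition 2.3.** The matrix $X=YY^T$, $Y\in V_r$, is a *second order point* of Problem 2.1 if some $\mathcal A=A_0+\sum_{i=1}^md_iA_i+d_0I$ satisfies $\mathcal AY=0$ and $\operatorname{tr}(U^T\mathcal AU)\ge0$ for all $U$ orthogonal to $Y,A_1Y,\dots,A_mY$.

Throughout, $n$ is large, $K$ denotes absolute constants, and $\asymp$ means equality up to such constants. We put
$$L=(\log n)^5,\qquad W=(\log n)^8,\qquad f_r=\tfrac12r(r+1)-1 .$$

Let $\rho(x)=\sqrt{(4n-x^2)_+}/2\pi$ be the semicircle density of mass $n$, and define $\xi(s)$ by $\int_{-2\sqrt n}^{\xi(s)}\rho=s$. The function
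$$\bar D(s)=\frac12\int_{-2\sqrt n}^{\xi(s)}(\xi(s)-x)\,|x|\,\rho(x)\,dx$$
increases from $0$ to $n^2/4$ on $[0,n/2]$, and $\bar D'(s)\asymp n^{1/3}s^{2/3}$.

**Definition 2.4.** For $m<n^2/4$, the number $r_*$ is the solution of $\bar D(r_*)=m$.

Thus $r_*\asymp m^{3/5}n^{-1/5}$. Expanding $\rho$ at its left endpoint gives, for $m=o(n^2)$,
$$r_*\sim\frac2{3\pi}\Big(\frac{15\pi}4\Big)^{3/5}m^{3/5}n^{-1/5}.$$

We need one fact about the spectrum. Let $G$ be a GOE matrix with eigenvalues $\mu_1<\dots<\mu_n$. Their density is proportional to $\prod_{i<j}(\mu_j-\mu_i)e^{-\sum\mu_i^2/4}$. It is log-concave, and it is maximized at the zeros $\gamma_1<\dots<\gamma_n$ of the Hermite polynomial $He_n$. With
$$\Delta_j=n^{-1/6}\min(j,n+1-j)^{-1/3},$$
classical asymptotics give $|\gamma_j-\xi(j)|\le K\Delta_j$ and $\gamma_{j+1}-\gamma_j\asymp\Delta_j$ (Szegő, 1975; Olver et al., 2010).

Call $G$ *rigid* if $|\mu_j-\gamma_j|\le L\Delta_j$ for all $j$. By Corollaries 1.5 and 1.6 of Bourgade et al. (2022), these inequalities hold with probability tending to one even with $(\log n)^2$ in place of $L$. Each $\mu_j$ has a log-concave law, so its tails decay exponentially beyond that scale. Hence
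$$\mathbb P(G\text{ is not rigid})\le e^{-(\log n)^3/K},\qquad\mathbb E|\mu_j-\gamma_j|\le L\Delta_j.\tag{2.1}$$

## 3. The Geometry of the Feasible Sets

This section reduces the question to counting local minima on $\mathcal M_r$ and shows roughly where they lie. The first lemma is standard (Burer and Monteiro, 2003; Boumal et al., 2020).

**Lemma 3.1.** *Almost surely the following hold for every $r$.*

(i) *The sets $V_r$ and $\mathcal M_r$ are cut out transversally, and the critical points of $\Phi$ on $\mathcal M_r$ are nondegenerate.*

(ii) *If the relaxation is feasible, $X_{\rm opt}$ is unique and its multiplier matrix $\mathcal A$ is positive semidefinite.*

(iii) *The second order points of Problem 2.1 are the local minima of $\Phi$ on $\mathcal M_r$, together with $X_{\rm opt}$ if its rank is less than $r$.*

*Proof.* Part (i) is Sard's theorem, applied first to the constraints and then to $A_0$. Almost every linear function has a unique minimizer on a given nonempty compact set, so $X_{\rm opt}$ is unique.

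Suppose $Y$ satisfies Definition 2.3 and $Yv=0$ for some $v\ne0$. Every $U=uv^T$ is then allowed, so $\mathcal A\succeq0$, and $YY^T=X_{\rm opt}$ by weak duality. Applying this to a factor of $X_{\rm opt}$ with $n+1$ columns completes (ii). If $Y$ has rank $r$, the map $Y\mapsto YY^T$ is a submersion into $\mathcal M_r$ near $Y$, and (iii) follows from (i). □

A matrix $A$ is normal to $S_r$ at $X$ exactly when $(A-\nu I)X=0$, where necessarily $\nu=\operatorname{tr}(AX)$. Choose common eigenvectors, so that
$$X=\sum_{i\le r}p_iu_iu_i^T,\qquad A-\nu I=\sum_{j>r}s_ju_ju_j^T .$$
The tangent space of $S_r$ consists of the traceless matrices supported on the range of $X$, along which $S_r$ is flat, and the span of the $(u_iu_j^T+u_ju_i^T)/\sqrt2$. A matrix of rank $r$ with leading block $X_{11}$ and off-diagonal block $X_{12}$ has last block $X_{12}^TX_{11}^{-1}X_{12}$. It follows that the Hessian $H$ of $\operatorname{tr}(A\,\cdot)$ on $S_r$ has eigenvalues
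$$0\quad(f_r\text{ times}),\qquad s_j/p_i\quad(i\le r<j).\tag{3.1}$$

For $y\in\mathbb R^{m+1}$ write $A(y)=\sum_{i=0}^my_iA_i$. At a critical point $X$ of $\Phi$ on $\mathcal M_r$ there is a unique unit vector $y$ with $y_0>0$ such that $A(y)$ is normal to $S_r$. Then $\nu=y_0\Phi(X)$, and the Hessian of $\Phi$ on $\mathcal M_r$ is the restriction of $H/y_0$ to a subspace of codimension $m$.

**Definition 3.2.** A rank $r$ is *admissible* if $r\ge L^{18}m^{3/4}n^{-1/2}$, that is, $m\le L^{-24}n^{2/3}r^{4/3}$. The set $\mathcal C_0$ consists of the pairs $(X,A)$, with $A$ normal at $X$, for which
$$-3\sqrt n\le\nu\le-\sqrt n,\qquad\|X\|^2\le L^{-36}n/m,\qquad\|A\|\le n^2 .$$

**Lemma 3.3.** *Under Assumption 2.2, with probability at least $1-1/n$ the following hold for every admissible $r$. Problem 2.1 is feasible, and every local minimum on $\mathcal M_r$ has $(X,A(y))\in\mathcal C_0$.*

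*Proof.* Put $\beta=L^{-37}$. Each event used below fails with probability $o(1/n)$. First, $\sum\|A_i\|^2\le n^4$, so $\|A(y)\|\le n^2$ for unit $y$. Also $A_0\succeq-3\sqrt n\,I$. We claim that
$$\text{each }A(y),\ |y|=1,\text{ has more than }2m^{1/4}n^{1/2}\text{ eigenvalues below }-(2-\beta)\sqrt n.\tag{3.2}$$
Let $\chi(x)=\min\{1,(-2+\beta-x/\sqrt n)_+\}$. The function $\operatorname{tr}\chi(A)$ is a lower bound for the count in (3.2). It is 1-Lipschitz, and its mean is at least $\beta^{5/2}n/K$ by (2.1). It therefore falls below half its mean with probability at most $e^{-\beta^5n^2/K}$. A union bound over an $n^{-2}$-net of at most $(3n^2)^{m+1}$ points proves (3.2) when $K_0$ is large.

Feasibility follows by an index argument of the kind used by Agrachev (1990). Minimize $\sum_{i\ge1}z_i^2$, where $z_i=\operatorname{tr}(A_iYY^T)$, over $\|Y\|=1$. If $z\ne0$ at the minimum, the second order condition makes
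$$U\mapsto\operatorname{tr}\Big(U^T\Big(\sum z_iA_i-|z|^2I\Big)U\Big)$$
nonnegative on a subspace of codimension at most $m+1$. Then $\sum z_iA_i$ has at most $(m+1)/r\le2m^{1/4}n^{1/2}$ negative eigenvalues, contradicting (3.2).

Similarly, (3.1) shows that at most $m/r$ of the $s_j$ are negative at a local minimum on $\mathcal M_r$. Hence
$$-3\sqrt n\le\Phi(X)\le\nu\le-(2-\beta)\sqrt n .$$
In particular $X$ lies in the set $\mathcal K$ of positive semidefinite matrices of unit trace and cost at most $-(2-\beta)\sqrt n$. This set depends only on $A_0$. For an independent GOE matrix $G$ and $X\in\mathcal K$,
$$\sqrt\beta\,\operatorname{tr}(GX)\le\lambda_{\max}(\sqrt\beta\,G-A_0)-(2-\beta)\sqrt n .$$
The largest eigenvalue on the right has mean at most $2\sqrt{n(1+\beta)}$, and its conditional mean is 1-Lipschitz in $A_0$. So we may assume that the width $w(\mathcal K)=\mathbb E_G\sup_{\mathcal K}\operatorname{tr}(GX)$ is at most $3\sqrt{\beta n}$.

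Since $\mathcal K$ lies in the unit ball, the matrix deviation inequality (Vershynin, 2018, Section 9.1) shows that, with probability at least $1-2e^{-u^2}$, every $X\in\mathcal K$ orthogonal to $A_1,\dots,A_m$ satisfies $\sqrt m\,\|X\|\le K(w(\mathcal K)+u)$. Take $u=\log n$. □

## 4. Counting Local Minima

We now bound the mean number of local minima in terms of the spectrum of one GOE matrix. Let $\det_+$ be the determinant on positive definite forms and zero on other forms. For a symmetric $d\times d$ matrix $H$ and a standard Gaussian $d\times m$ matrix $B$, put
$$\Psi_m(H)=\mathbb E\big[\det(B^TB)\,{\det}_+(H|_{\ker B^T})\big].$$
This is homogeneous of degree $d-m$ and increasing in $H$. For a vector $q$ with nonzero entries define
$$\psi(q)=\frac{\prod_a|q_a|}{m!}\,\Psi_m\big(\operatorname{diag}(1/q_a-1)\big).$$

Let $G$ have eigenvalues $\mu_i$ and eigenvectors $u_i$. For a set $I$ of $r$ indices and $\nu>\max_{i\in I}\mu_i$, put
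$$t=\sum_{i\in I}(\nu-\mu_i),\quad X=\frac1t\sum_{i\in I}(\nu-\mu_i)u_iu_i^T,\quad A=G+tX,\quad D=\frac12\sum_{i\in I}(\nu-\mu_i)|\mu_i|.\tag{4.1}$$
We use $t$ and $\nu$ interchangeably as parameters. Let $q$ consist of $f_r$ entries equal to $1$, together with
$$q_{ij}=\frac{\nu-\mu_i}{\mu_j-\mu_i},\qquad i\in I,\ j\notin I .$$

**Theorem 4.1.** *Let $\mathcal C$ be a measurable set of pairs $(X,A)$ on which $\nu\le0$. Let $N_r(\mathcal C)$ count the local minima on $\mathcal M_r$ with $(X,A(y))\in\mathcal C$. Then*
$$\mathbb EN_r(\mathcal C)\le(1+KL^{-2})\ \mathbb E\sum_{|I|=r}\int_{T_I}\psi(q)\,\frac{m\,dt}t,\tag{4.2}$$
*where $T_I$ is the set of $t$ for which (4.1) gives $(X,A)\in\mathcal C$ and $|D-m|\le L\sqrt m$.*

*Proof.* Let $\Pi$ project onto $T_XS_r$, and put $z(X)=(\operatorname{tr}(A_iX))_{i=0}^m$ and $\sigma=\|X\|$. The critical points correspond to the zeros of
$$(X,y,E)\mapsto\big(\Pi A(y),\ z(X)-Ee_0\big),$$
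where $|y|=1$ and $y_0>0$. Let $B$ be the map $v\mapsto\Pi A(v)$ on $y^\perp$. At a zero, the absolute Jacobian is
$$y_0\left|\det\begin{pmatrix}H&B\\B^T&0\end{pmatrix}\right|=y_0\det(B^TB)\,\big|\det(H|_{\ker B^T})\big|,$$
and $\ker B^T=T_X\mathcal M_r$.

For fixed $(X,y)$, the matrix $A(y)$ is independent of $(B,\zeta)$, where $\zeta\sim N(0,2\sigma^2I_m)$ is the component of $z$ in $y^\perp$. Apply the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6). Integrating in $E$ removes the factor $y_0$ and sets $E=\nu/y_0$. Then $|\zeta|^2=\nu^2u$, where $u=y_0^{-2}-1$, and
$$\mathbb EN_r(\mathcal C)=\iint_{\mathcal C}g(A)\int\frac{e^{-\nu^2u/4\sigma^2}}{(4\pi\sigma^2)^{m/2}}\ \mathbb E\big[\det(B^TB){\det}_+(H|_{\ker B^T})\,\big|\,\zeta\big]\,dy\,dA\,dX.\tag{4.3}$$
Here $X$ ranges over $S_r$ and $A$ over the normal space at $X$.

The conditioning affects only the row $b$ of $B$ in the direction $\Pi X$, and has no effect if $\Pi X=0$. The other entries remain independent $N(0,2)$ variables. The direction $\Pi X$ is supported on the range of $X$, so it lies in $\ker H$. Rotate the columns so that $b$ has one nonzero entry. The bordered determinant becomes $|b|^2$ times a determinant not involving $b$, and positivity does not depend on $b$ either. Thus the expectation is proportional to $\mathbb E[|b|^2\mid\zeta]$. With $\alpha=\|\Pi X\|^2/\sigma^2$, it equals
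$$2^m\Psi_m(H)\Big(1-\alpha+\alpha\frac{\nu^2u}{2m\sigma^2}\Big).\tag{4.4}$$

Without the last factor, the $y$ integral in (4.3) is $\Psi_m(H)$ times
$$\frac{\sigma^{-m}}{\Gamma(m/2)}\int_0^\infty\frac{u^{m/2-1}e^{-\nu^2u/4\sigma^2}}{(1+u)^{(m+1)/2}}\,du=\int_0^\infty\frac{t^m}{m!}\,e^{-t|\nu|/2-t^2\sigma^2/4}\,\frac{m\,dt}t.\tag{4.5}$$
Both sides equal $\sigma^{-m}U(\frac m2,\frac12,\nu^2/4\sigma^2)$, where $U$ is the confluent hypergeometric function (Olver et al., 2010, formulas 13.4.4, 12.5.1 and 12.7.14). The last factor in (4.4) increases with $u$, and it has mean one under the gamma density proportional to $u^{m/2-1}e^{-\nu^2u/4\sigma^2}$. Since $(1+u)^{-(m+1)/2}$ decreases, omitting that factor gives an upper bound.

Normalize the right side of (4.5) to a probability law in $t$, and let $D=(t|\nu|+t^2\sigma^2)/2$. Integration by parts gives $\mathbb ED=m$ and $\operatorname{Var}D=\mathbb E[tD'(t)]\le2m$. By Chebyshev's inequality, restricting to $|D-m|\le L\sqrt m$ costs a factor of at most $(1-2L^{-2})^{-1}$.

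Finally, since $\nu\le0$,
$$g(A)\,e^{-t|\nu|/2-t^2\sigma^2/4}=g(A-tX).$$
For fixed $t$, the map $(X,A)\mapsto G=A-tX$ on the normal bundle has Jacobian $|\det(H+tI)|$. A preimage satisfies $GX=\nu X-tX^2$, so the preimages are exactly those in (4.1), and the two definitions of $D$ agree. By (3.1), the eigenvalues of $I+H/t$ are the $1/q_a$. Therefore
$$\frac{t^m\Psi_m(H)}{m!\,|\det(H+tI)|}=\psi(q),$$
and the area formula gives (4.2). □

The next lemma estimates $\psi$ with the correct leading constant. It allows entries $q_a>1$, which correspond to negative eigenvalues of $H$.

**Lemma 4.2.**

(i) *If $1/q_a\le1/q_a'$ for all $a$, then $\psi(q)\le\psi(q')\prod_a|q_a/q_a'|$.*

(ii) *If all $q_a>0$, then $\psi(q)\le\prod_a\max(1,q_a)$.*

(iii) *Let all $q_a>0$, and put $P=\sum q_a$, $Q=\sum q_a^2$ and $x=P/m$. If $Q\le\varepsilon m$ with $\varepsilon\le1/100$, then*
$$\psi(q)\le\frac{1+K(\varepsilon+1/m)}{\sqrt{2\pi m}}\,\big(xe^{1-x}\big)^{(1-6\sqrt\varepsilon)m}.$$

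*Proof.* Part (i) is the monotonicity of $\Psi_m$. For positive $q$ and $H=\operatorname{diag}(1/q_a-1)$, the Cauchy–Binet formula gives
$$\Big(\prod_aq_a\Big)\det(B^TB)\det(H|_{\ker B^T})=\sum_{|J|=m}(\det B_J)^2\prod_{a\in J}q_a\prod_{a\notin J}(1-q_a),\tag{4.6}$$
and $\mathbb E(\det B_J)^2=m!$. If all $q_a\le1$, then $\psi(q)$ is the probability that independent Bernoulli variables with means $q_a$ have sum $m$. With (i), this proves (ii).

For (iii), write $R=x-1-\log x$. Replacing $H$ by its positive part and using (4.6) gives
$$\psi(q)\le\sum_{|J|=m}\prod_{a\in J}q_a\prod_{a\notin J}e^{-q_a}\le\frac{P^m}{m!}e^{-P+\sqrt{mQ}}\le\frac{e^{-m(R-\sqrt\varepsilon)}}{\sqrt{2\pi m}}.$$
This suffices when $x\le1/2$, because then $R\ge1/6$.

For $x\ge1/2$ we use the second moment of (4.6). Suppose $|J\cap J'|=s$. Orthogonalizing the common rows first gives
$$\frac{\mathbb E[(\det B_J)^2(\det B_{J'})^2]}{m!^2}=\frac{(m+1)(m+2)}{(m-s+1)(m-s+2)}=\sum_{l=0}^s\binom sl\frac{l+1}{\binom ml}.$$
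For the last equality, expand $v^{-s}=(1+(1-v)/v)^s$ in $\int_0^1(1-v)v^{m-s}dv$. By the Cauchy–Schwarz inequality,
$$\psi(q)^2\le\sum_{l=0}^m\frac{l+1}{\binom ml}\,[u^mv^mw^l]\prod_a\Big\{(1-q_a+q_au)(1-q_a+q_av)+wq_a^2uv\Big\},$$
where the square brackets extract a coefficient.

Take $|u|=|v|=\kappa:=1/x\le2$. Use $|ab|+c\le\sqrt{(|a|^2+c)(|b|^2+c)}$ for $c\ge0$, followed by $1+s\le e^s$. The product then has modulus at most
$$\exp\Big\{P\operatorname{Re}(u+v-2)+\tfrac Q2\big(|u-1|^2+|v-1|^2\big)+|w|Q\kappa^2\Big\}.$$
Apply Cauchy's formula with $|w|=l/(Q\kappa^2)$, taking $w=0$ when $l=0$. Since $\binom ml\ge(m/l)^l$, the sum over $l$ contributes at most
$$\sum_{l\ge0}(l+1)(eQ\kappa^2/m)^l\le(1-4e\varepsilon)^{-2}.$$
The integrals in $u$ and $v$ are equal, so
$$\psi(q)\le\frac{e^{-mR+Q(1-\kappa)^2/2}}{1-4e\varepsilon}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(m-Q\kappa)(1-\cos\vartheta)}\,d\vartheta .$$
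The last factor is at most $(1+K(\varepsilon+1/m))/\sqrt{2\pi m}$. Also $(1-\kappa)^2\le8R$ for $x\ge1/2$. This proves (iii). □

## 5. Eigenvalue Estimates

Lemma 4.2(i) introduces reciprocals of eigenvalue differences. We bound the mean of an arbitrary product of distinct reciprocals. For $i<j$ let
$$\delta_{ij}=(j-i)\,n^{-1/6}j^{-1/3}.$$

**Lemma 5.1.** *For $i<j$, $\ \mathbb E\log(\mu_j-\mu_i)\ge\log(\delta_{ij}/L^2)$.*

*Proof.* Let $a\le n/2$. Integration by parts along a common translation of $\mu_1,\dots,\mu_a$ gives
$$\mathbb E\Big[\sum_{i\le a<j}\frac1{\mu_j-\mu_i}+\frac12\sum_{i\le a}\mu_i\Big]=0 .$$
The expression in brackets also vanishes at the maximizer $\gamma$ of the density. Subtract the two identities. In every term except $(a,a+1)$, bound $1/x$ below by its tangent at $\gamma_j-\gamma_i$. By (2.1),
$$\mathbb E\frac1{\mu_{a+1}-\mu_a}\le\frac1{\gamma_{a+1}-\gamma_a}+L\sum_{i\le a<j}\frac{\Delta_i+\Delta_j}{(\gamma_j-\gamma_i)^2}+L\sum_{i\le a}\Delta_i .$$

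The first term and the last sum are at most $Kn^{1/6}a^{1/3}$. In the double sum use $\gamma_j-\gamma_i\ge\delta_{ij}/K$. The terms $\Delta_j$ with $j>3n/4$ contribute at most $Kn^{1/6}an^{-2/3}$. For the other $j$ we have $\Delta_j\le K\Delta_i$, so the rest is at most
$$Kn^{1/6}\sum_{i\le a}\frac{i^{-1/3}a^{2/3}}{a+1-i}\le Kn^{1/6}a^{1/3}\log n .$$
Thus $\mathbb E(\mu_{a+1}-\mu_a)^{-1}\le L^2n^{1/6}a^{1/3}$. By symmetry this also holds for $a>n/2$. Apply Jensen's inequality to each gap, and then the arithmetic–geometric mean inequality to the $j-i$ gaps between $\mu_i$ and $\mu_j$. □

**Lemma 5.2.** *For every set $\mathcal P$ of pairs $i<j$,*
$$\mathbb E\prod_{(i,j)\in\mathcal P}\frac1{\mu_j-\mu_i}\le\prod_{(i,j)\in\mathcal P}\frac{eL^2}{\delta_{ij}}.$$
*If $|\mathcal P|\le2\log n$, the contribution of non-rigid $G$ is at most $n^{-4}$ times this bound.*

*Proof.* The empty set is covered by (2.1). Let $k=|\mathcal P|\ge1$, and let $\phi$ be the geometric mean of the differences in $\mathcal P$, a concave function. Delete the factor $\phi^k$ from the eigenvalue density and normalize. The resulting law $\mathbb P'$ is still log-concave, so $x\mapsto\mathbb P'(\phi>x)$ is log-concave.

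Put $M_p=(\mathbb E'\phi^p)^{1/p}$. For a positive variable with log-concave tail, $M_p/(p!)^{1/p}$ is nonincreasing in $p$, and $\mathbb P'(\phi\le x)\le x/M_1$ (Barlow and Proschan, 1965, Chapter 2). Hence
$$\mathbb E\phi^{-k}=M_k^{-k},\qquad\mathbb E\phi=\frac{M_{k+1}^{k+1}}{M_k^k}\le\frac{k+1}{(k!)^{1/k}}M_k\le eM_k .$$
Since $\mathbb E\phi\ge\exp\mathbb E\log\phi$, Lemma 5.1 gives the first claim.

An event $\mathcal B$ contributes the fraction $\mathbb P'(\mathcal B)$ of $\mathbb E\phi^{-k}$. Split it according to whether $\phi\le n^{-5}M_k$. Since $M_k\le kM_1$,
$$\mathbb P'(\mathcal B)\le kn^{-5}+n^{5k}\,\mathbb P(\mathcal B).$$
The second claim follows from (2.1). □

## 6. The Rank of the Optimal Solution

The condition on $D$ in Theorem 4.1 is enough to locate the rank. In this section $\tau>0$ is fixed and $\Lambda\le m\le(\frac14-\tau)n^2$. For $\nu\le0$ put
$$D(\nu)=\tfrac12\sum_{i=1}^n(\nu-\mu_i)_+|\mu_i| .$$

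**Lemma 6.1.** *Let $G$ be rigid, let $\nu\le0$, and let $s$ be the number of eigenvalues not exceeding $\nu$. If $D(\nu)\le m+L\sqrt m$, then $s\le r_*+W/2$. If $D(\nu)\ge m-L\sqrt m$, then $s\ge r_*-W/2$.*

*Proof.* By rigidity, the counting function differs from $\int_{-\infty}^x\rho$ by at most $KL$, and it vanishes below $-2\sqrt n-KLn^{-1/6}$. Integrating by parts,
$$|D(\xi(v))-\bar D(v)|\le KLn^{1/3}(v^{2/3}+L),\qquad0\le v\le n/2 .$$
At $v=r_*\pm W/4$, when this is nonnegative,
$$|\bar D(v)-m|\ge Wn^{1/3}\max(v,r_*)^{2/3}/K .$$
For large $n$ this exceeds the sum of the preceding error and $L\sqrt m\le KLn^{1/3}r_*^{2/3}$. Both claims now follow from the monotonicity of $D$ and the estimate on the counting function. The second is trivial if $r_*<W/4$. □

**Theorem 6.2.** *Under Assumption 2.2(i), if $\Lambda\le m\le(\frac14-\tau)n^2$ and $n$ is large, then with probability at least $1-1/n$ the relaxation is feasible and*
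$$|\operatorname{rank}X_{\rm opt}-r_*|\le(\log n)^8 .$$

*Proof.* The semidefinite cone has statistical dimension $n(n+1)/4$. A random subspace of codimension $m+1$ therefore meets it nontrivially with probability at least $1-n^{-2}$ (Amelunxen et al., 2014, Theorem I). Applied to $A_0,\dots,A_m$, this gives a feasible point of cost zero. So $\nu\le0$ at $X_{\rm opt}$.

Use Theorem 4.1 at rank $s$ with $\mathcal C=\{\nu\le0,\ A\succeq\nu I\}$. Only $I=\{1,\dots,s\}$ with $\mu_s<\nu\le\mu_{s+1}$ contributes. There $D=D(\nu)$ and $0<q_a\le1$, so $\psi(q)\le1$.

If $|s-r_*|>W$, Lemma 6.1 shows that rigid $G$ contribute nothing. For any $G$ we have $m/\|G\|\le t\le n\|G\|$ on $T_I$, so $\int_{T_I}dt/t\le n\|G\|^2$. By (2.1) and the Cauchy–Schwarz inequality, $\mathbb EN_s(\mathcal C)\le n^{-3}$. Sum over $s$. □

## 7. Uniqueness of the Local Minimum

We now apply Theorem 4.1 with $\mathcal C\subseteq\mathcal C_0$, under Assumption 2.2. Let $r$ be admissible. If $f_r>m$, then (3.1) makes every critical point on $\mathcal M_r$ degenerate, so almost surely there is none. We may therefore suppose $f_r\le m$.

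On $T_I$, the identity $D=(t|\nu|+t^2\|X\|^2)/2$ and the definition of $\mathcal C_0$ give
$$\frac m{5\sqrt n}\le t\le\frac{3m}{\sqrt n}.\tag{7.1}$$

The entries of $q$ can be negative or very large, so we modify them before using Lemma 4.2(iii). List $I$ downwards as $i_1>\dots>i_r$, and its complement upwards as $j_1<\dots<j_{n-r}$. Put
$$x_{ab}=\mu_{j_b}-\mu_{i_a},\qquad p_a=\frac{\nu-\mu_{i_a}}t,\qquad\eta_{ab}=L^{-6}(a+b)\,n^{-1/6}(r+b)^{-1/3}.$$
The array $x_{ab}$ increases in both indices, and $x_{ab}\le n^3$ if $T_I$ is nonempty. The $p_a$ increase and have sum one, so $p_a\le1/(r-a+1)$.

A *diagram* is a set of cells $(a,b)$ that is closed under decreasing either index. Let $\Gamma$ be the smallest diagram containing every cell with $x_{ab}<\eta_{ab}$. Denote its row lengths by $\ell_a$ and its column lengths by $\ell'_b$. With $a_0=\lceil r/2\rceil$, let
$$Z=\{(a,b)\mid a>r-\lfloor r/L\rfloor,\ b\le\ell_{a_0}\}.$$
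Since $|\Gamma|\ge a_0\ell_{a_0}$, we have $|Z|\le2|\Gamma|/L$. Define
$$x'_{ab}=\begin{cases}n^3,&(a,b)\in Z,\\ \max(x_{ab},\eta_{ab}),&\text{otherwise,}\end{cases}\qquad q'_{ab}=\frac{tp_a}{x'_{ab}},\qquad\omega_I=\prod_{a,b}\frac{x'_{ab}}{|x_{ab}|}.$$
The vector $q'$ also retains the $f_r$ entries equal to one. Set $\omega_I=0$ if $T_I$ is empty. By Lemma 4.2(i),
$$\psi(q)\le\omega_I\,\psi(q')\qquad\text{on }T_I.\tag{7.2}$$
Neither $x'$ nor $\omega_I$ depends on $t$. If $\Gamma$ is empty, then $I=\{1,\dots,r\}$, $q'=q$ and $\omega_I\le1$.

**Lemma 7.1.** *On $T_I$, $\ \sum_{a,b}(q'_{ab})^2\le L^{-8}m$.*

*Proof.* By (7.1) and admissibility, the rows with $p_a\le L/r$ contribute at most
$$\frac{t^2L^{14}n^{1/3}}{r^2}\sum_{a\le r}\sum_{b\ge1}\frac{(r+b)^{2/3}}{(a+b)^2}\le\frac{KL^{14}m^2\log n}{n^{2/3}r^{4/3}}\le L^{-9}m .$$

Every other row has $a>r-\lfloor r/L\rfloor$. Its cells with $b\le\ell_{a_0}$ lie in $Z$, and all of $Z$ contributes at most $1$.

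For its cells with $b>\ell_{a_0}$, we have $x_{a_0b}\ge\eta_{a_0b}$ and $p_{a_0}\le2/r\le p_a/2$. Therefore
$$x_{ab}=x_{a_0b}+t(p_a-p_{a_0})\ge\tfrac12\big(L^{-6}n^{-1/6}b^{2/3}+tp_a\big).$$
So $q'_{ab}\le2\min(1,z_ab^{-2/3})$, where $z_a=L^6n^{1/6}tp_a$. These cells contribute at most $16z_a^{3/2}$ in row $a$. Since $\sum p_a^{3/2}\le\|X\|$, their total is at most
$$16L^9n^{1/4}t^{3/2}\|X\|\le KL^{-9}m.\qquad\square$$

**Lemma 7.2.** *There are at most $4^k$ possible pairs $(I,\Gamma)$ with $|\Gamma|=k$. For each of them there are a set $\mathcal P$ of at most $2k$ pairs, each joining $I$ to its complement, and deterministic numbers $c_{ij}>0$, such that*
$$\omega_I\le\prod_{\mathcal P}\frac{c_{ij}}{\mu_j-\mu_i}\quad\text{whenever the diagram is }\Gamma,\qquad\prod_{\mathcal P}\frac{eL^2c_{ij}}{\delta_{ij}}\le(KL^{-4})^k .$$

*Proof.* There are at most $2^k$ diagrams with $k$ cells. The cells with $j_b<i_a$ form a subset of $\Gamma$ and determine $I$. This gives the count. It also shows that $i_a\le r+\ell_a$, and clearly $j_b\le r+b$.

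Every $(a,b)\in\Gamma$ lies below a cell $(a',b')$ with $x_{a'b'}<\eta_{a'b'}$, where $a\le a'\le\ell'_b$ and $b\le b'\le\ell_a$. Hence
$$\max(x_{ab},\eta_{ab})\le\bar\eta_{ab}:=L^{-6}(\ell_a+\ell'_b)\,n^{-1/6}(r+b)^{-1/3}.$$
Let $\mathcal P$ consist of the pairs $\{i_a,j_b\}$ with $(a,b)\in\Gamma\cup Z$. Take $c=n^3$ on $Z$ and $c=\bar\eta$ elsewhere. The bound on $\omega_I$ follows.

Write $\delta(a,b)$ for the value of $\delta$ at the pair $\{i_a,j_b\}$. On $\Gamma$ both indices are at most $r+\ell_a$, so
$$\frac{\bar\eta_{ab}}{\delta(a,b)}\le L^{-6}\,\frac{\ell_a+\ell'_b}{|i_a-j_b|}\Big(\frac{\ell_a}b\Big)^{1/3}.$$
The product of the last factors over $\Gamma$ is at most $e^{k/3}$.

For the middle factors, assign a cell to its row if $\ell_a\ge\ell'_b$, and to its column otherwise. Within a row, each value of $|i_a-j_b|$ occurs at most twice. If $s$ cells are assigned to row $a$, their product is therefore at most $(4\ell_a)^s/s!\le e^{4\ell_a}$. The same holds for columns. Thus
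$$\prod_\Gamma\frac{eL^2\bar\eta_{ab}}{\delta(a,b)}\le(e^{10}L^{-4})^k .$$
Each factor here is at least $n^{-2}$, while $eL^2n^3/\delta(a,b)\le n^4$. Accounting for $Z$ multiplies the bound by at most $n^{6|Z|}\le e^k$. □

By Lemmas 5.2 and 7.2,
$$\mathbb E\sum_I\omega_I\,\mathbf 1\{|\Gamma|=k\}\le(KL^{-4})^k .\tag{7.3}$$

**Lemma 7.3.** *There is a function $h\ge0$, depending only on $m$ and $n$, with $\int h\le1+KL^{-2}$ and the following property. If $r^2\le L^{-4}m$ and $P(t)=f_r+\sum q'_{ab}$, then*
$$\int_{T_I}\psi(q')\,\frac{m\,dt}t\le\int_{P(T_I)}h(P)\,dP+n^{-3}.$$

*Proof.* By Lemma 7.1, Lemma 4.2(iii) applies with $\varepsilon=2L^{-4}$. In view of (7.1), the part with $P\le m/2$ contributes at most $Kme^{-m/10}\le n^{-3}$.

The numbers $\nu-\mu_{i_a}$ increase with $a$, while $\sum_b1/x'_{ab}$ decreases. Chebyshev's sum inequality and $dt=r\,d\nu$ give
$$P-f_r\le\frac tr\sum_{a,b}\frac1{x'_{ab}}=t\,\frac{dP}{dt}.$$
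For $P\ge m/2$ this yields $dt/t\le(1+KL^{-4})\,dP/P$.

Let $h(P)$ be $(1+KL^{-4})m/P$ times the bound in Lemma 4.2(iii). With $m'=(1-6\sqrt\varepsilon)m$, Stirling's formula gives
$$\sqrt{\frac m{2\pi}}\int_0^\infty(xe^{1-x})^{m'}\frac{dx}x=\sqrt{\frac m{m'}}\,\big(1+O(1/m)\big)\le1+KL^{-2}.\qquad\square$$

**Theorem 7.4.** *Let Assumption 2.2 hold.*

(i) *With probability at least $1-K(\log n)^{-2}$, the relaxation is feasible and, simultaneously for every $r\ge\operatorname{rank}X_{\rm opt}$, the only second order point of Problem 2.1 is $X_{\rm opt}$.*

(ii) *For each given integer $r\ge m^{3/4}n^{-1/2}(\log n)^{90}$, with probability at least $1-K(\log n)^{-10}$, Problem 2.1 is feasible and its only second order point is its global minimum.*

*Proof.* Every positive integer $r\ge r_*-W$ is admissible. Indeed, if $r_*\le2W$, then $m\le\sqrt n$. Otherwise $r\ge r_*/2$, and $n^{2/3}r^{4/3}\ge m(n^2/m)^{1/5}/K$. Also $(r_*+W)^2\le L^{-4}m$ when $K_0$ is large.

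Write
$$N_r=N_r(\mathcal C_0),\qquad N_s^+=N_s(\mathcal C_0\cap\{A\succeq\nu I\}),\qquad\mathcal N_r=N_r+\sum_{r_*-W\le s<r}N_s^+,$$
where the sum is over positive integers. Let $\Omega$ be the event on which the conclusions of Lemmas 3.1 and 3.3 and Theorem 6.2 hold. Then $\mathbb P(\Omega)\ge1-2/n$. On $\Omega$, for every admissible $r$, the number of second order points equals $\mathcal N_r$ and is at least one.

*Case 1: $r$ is admissible and $r\le r_*+W$.* Apply (4.2) and (7.2) to each term of $\mathcal N_r$. By (7.3) and Lemma 7.3, nonempty diagrams contribute at most $KWL^{-4}\le KL^{-2}$ altogether.

The empty diagrams lie along a single path in $\nu$. They have $I=\{1,\dots,s\}$, with $\mu_s<\nu\le\mu_{s+1}$ when $s<r$, and with $\nu>\mu_r$ when $s=r$. On each piece $P$ increases.

When $\nu$ passes $\mu_{s+1}$, the $s$ entries $q_{i,s+1}=1$ disappear, the new entries start at zero, and $f_s$ increases by $s+1$. So $P$ jumps up by one. The ranges of $P$ on the different pieces are therefore disjoint, and by Lemma 7.3 these pieces together contribute at most $1+KL^{-2}$.

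Hence $\mathbb E\mathcal N_r\le1+KL^{-2}$, and
$$\mathbb P\big(\Omega\cap\{\mathcal N_r\ge2\}\big)\le\mathbb E\mathcal N_r-\mathbb P(\Omega)\le KL^{-2}.\tag{7.4}$$

*Case 2: $r>r_*+W$ and $r^2\le L^{-4}m$.* By (7.3) and Lemma 7.3, diagrams with more than $\log n$ cells contribute at most $n^{-4}$ to $\mathbb EN_r$.

If $|\Gamma|\le\log n$, then $I$ contains $\{1,\dots,s\}$, where $s=r-\lfloor\log n\rfloor>r_*+W/2$. If $T_I$ is nonempty, then $D(\mu_s)\le D\le m+L\sqrt m$, so $G$ is not rigid by Lemma 6.1. The second part of Lemma 5.2, with Lemmas 7.2 and 7.3, now gives $\mathbb EN_r\le n^{-3}$.

*Case 3: $r^2>L^{-4}m$ and $f_r\le m$.* By Lemmas 4.2(ii) and 7.1,
$$\psi(q')\le e^{L^{-8}m}\le e^{L^{-4}r^2}.$$
Consider the pairs $\{i_a,i_{a'}\}$ with $a\le r/8$ and $r/4<a'\le r/2$. There are at least $r^2/40$ of them. If $T_I$ is nonempty, each satisfies
$$\mu_{i_a}-\mu_{i_{a'}}\le tp_{a'}\le c:=\frac{6m}{r\sqrt n}.$$
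We may therefore multiply the bound on $\omega_I$ in Lemma 7.2 by all the factors $c/(\mu_{i_a}-\mu_{i_{a'}})$. These pairs lie within $I$, so they are distinct from those already present.

Since $i_a-i_{a'}\ge r/8$ and $i_a\le r+\ell_a$, each new factor contributes to the bound of Lemma 5.2 at most
$$\frac{KL^2m}{n^{1/3}r^{5/3}}\,e^{\ell_a/r}\le KL^6\Big(\frac m{n^2}\Big)^{1/6}e^{\ell_a/r}\le e^{-1+\ell_a/r}.$$
Their product is at most $e^{|\Gamma|-r^2/40}$. Using (7.1) and $r^2>L^{-4}\Lambda$,
$$\mathbb EN_r\le Km\,e^{L^{-4}r^2-r^2/40}\sum_{k\ge0}(KL^{-4})^k\le n^{-3}.$$

By Cases 2 and 3, outside an event of probability $n^{-2}$ we have $N_r=0$ for every $r>r_*+W$. On $\Omega$, the only second order point for those ranks is then $X_{\rm opt}$. Together with (7.4), this proves (ii).

For (i), sum (7.4) over the at most $2W+1$ ranks with $|r-r_*|\le W$. The total is at most $KWL^{-2}=K(\log n)^{-2}$. When $r\ge\operatorname{rank}X_{\rm opt}$, the unique second order point must be $X_{\rm opt}$. □

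## 8. Gradient Flow

The Euclidean gradient descent flow of $\frac12\Phi(YY^T)$ on $V_r$ is
$$\dot Y=-\Big(A_0+\sum_{i=1}^md_iA_i+d_0I\Big)Y,\tag{8.1}$$
where the coefficients make $\dot Y$ orthogonal to $Y,A_1Y,\dots,A_mY$. For $r=1$ it induces the flow of Orsi, Mahony and Moore (1999). For larger $r$ their metric is different, but the equilibria in $\mathcal M_r$ and their indices are the same.

**Theorem 8.1.** *Under Assumption 2.2, for the ranks and with the probabilities in either part of Theorem 7.4, the following holds. For almost every $Y(0)\in V_r$, the matrix $Y(t)Y(t)^T$ converges to the global minimum of Problem 2.1. In part (i) this limit is $X_{\rm opt}$.*

*Proof.* The manifold $V_r$ is compact and analytic. Every solution therefore exists for all time and, by the Łojasiewicz gradient inequality, converges to a critical point.

We use the standard argument for avoiding saddles (Lee et al., 2019). If a critical point fails Definition 2.3, the linearized time one map has an eigenvalue greater than one. By the centre-stable manifold theorem, the forward orbits that remain in a small neighbourhood of that point lie on a submanifold of positive codimension. Countably many such neighbourhoods cover these critical points. The backward images of the corresponding submanifolds form a null set. Every other trajectory converges to a factor of a second order point, and Theorem 7.4 applies. □

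**Remark 8.2.** The proof of Lemma 3.3 shows that every infeasible critical point of $\sum_{i\ge1}\operatorname{tr}(A_iYY^T)^2$ on the unit sphere fails the second order condition. On the event of that lemma, and for admissible $r$, the gradient flow of this function therefore converges to a feasible point from almost every start.

## 9. Conclusion

For Gaussian semidefinite programs satisfying Assumption 2.2, with probability tending to one, low rank descent solves the relaxation at every rank that can represent its solution. At any given smaller rank down to $m^{3/4}n^{-1/2}(\log n)^{90}$, it still solves the non-convex problem globally. In particular it solves the original quadratic program when $\Lambda\le m\le n^{2/3}(\log n)^{-120}$.

The rank in Theorem 7.4(i) is the smallest possible. We have not proved a converse to Theorem 7.4(ii), and the logarithmic exponents are not optimized. The results concern convergence and give no bound on running time. Uniqueness for $m$ proportional to $n^2$, for nonzero right hand sides, and for structured constraints such as those of Max-Cut is not addressed here.
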